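# A Short Proof of the Stochastic Representation of Bayesian Multi-Period Portfolio Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauder, Bodnar, Parolya and Schmid (2017) expressed the posterior distribution of the optimal portfolio weights for an exponential utility through a $\chi^2$ variable, a normal vector and a $t$ vector. Their proof rests on the distribution theory of partitioned Wishart matrices. We prove the theorem directly from the posterior density, using one linear change of variables and one $2\times2$ determinant. The argument covers the diffuse and the conjugate prior, non-integer degrees of freedom, and linear combinations of any number and rank. The same calculation gives the posterior predictive distribution of the wealth and corrects the formula for the posterior covariance matrix of the weights.

## 1 Introduction

In the theory that goes back to Markowitz (1952), the optimal holdings of risky assets are proportional to the precision matrix times the vector of expected excess returns. Bodnar, Parolya and Schmid (2015) showed that this form persists over several periods when utility is exponential and returns are independent and normal. For a Bayesian investor the two factors are random and dependent. Bauder, Bodnar, Parolya and Schmid (2017), henceforth BBPS, found the posterior distribution of their product. Their main result is a stochastic representation, stated in their Theorem 1 and put into a form suited to simulation in their Theorem 2. Bauder, Bodnar, Mazur and Okhrin (2018) gave corresponding results for the tangent portfolio.

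Products of a Wishart matrix and a normal vector have also been studied by Bodnar, Mazur and Okhrin (2013), Bodnar, Mazur, Muhinyuza and Parolya (2019), Yonenaga (2022), and Bodnar, Kan and Mazur (2026). The usual method, followed by BBPS and by Bodnar et al. (2019), identifies the product with a block of another Wishart matrix and applies the partition theorem (Muirhead, 1982, Theorem 3.2.10). Mixtures of the same type have been obtained from the Bartlett decomposition (Fischer, Gaunt and Sarantsev, 2023) and, for integer degrees of freedom, from Gaussian matrices (Mattei, 2017).

We compare moment generating functions instead. Given the mean vector, exponential tilting by the weights changes the posterior scale matrix by a matrix of rank at most two. The generating function is therefore a power of a $2\times2$ determinant, and the representation can be read from it.

The ingredients are classical. Computing the Wishart transform as a ratio of normalizing constants is a textbook device (cf. Muirhead, 1982, Sections 2.1 and 3.2). Wishart and Bartlett (1932) used transforms to find the law of a single sample covariance, and their calculation is the closest ancestor of ours. The mixture that appears is the generalized asymmetric Laplace law of Kotz, Kozubowski and Podgórski (2001). Our contribution is to show that these devices give the whole theorem of BBPS in a few lines.

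Section 2 states the model and the results. Section 3 compares the proof with the earlier ones, and Section 4 is a summary. The proofs are in the appendix (Section 5), where Section 5.1 contains everything needed for the main theorem. Theorem numbers of BBPS refer to the arXiv version of May 2017.

## 2 Bayesian analysis of the optimal portfolio

### 2.1 The model and its posterior

Given $\mu$ and a positive definite $\Sigma$, the returns $X_i$ on $k$ assets are independent $\mathcal N_k(\mu,\Sigma)$ vectors. For an investor with risk aversion $\gamma$, horizon $T$ and current wealth $W_t$, the quantity of interest is the vector of optimal weights

$$
w_t=C_t\,\Sigma^{-1}(\mu-a),\qquad a=r_{f,t+1}\mathbf 1,\qquad C_t=\Big(\gamma W_t\prod_{i=t+2}^T(1+r_{f,i})\Big)^{-1}, \tag{1}
$$

where $r_{f,i}$ is the risk-free rate. We use only that $C_t$ and $a$ are known at time $t$.

The data are $x_{t-n+1},\dots,x_t$ with $n>k$. Let $\bar x$ be their mean and put $D=\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. We take $D$ to be positive definite, as it is with probability one. The diffuse prior is

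$$
\pi(\mu,\Sigma)\propto|\Sigma|^{-(k+1)/2}, \tag{2}
$$

and the conjugate prior is

$$
\mu\mid\Sigma\sim\mathcal N_k(m_0,\Sigma/r_0),\qquad \pi(\Sigma)\propto|\Sigma|^{-d_0/2}\exp\{-\tfrac12\operatorname{tr}(S_0\Sigma^{-1})\}. \tag{3}
$$

Here $r_0>0$, $S_0$ is positive definite, and $d_0>2k$ is real. This is the range in which (3) is a probability distribution.

We treat both priors together by defining $N,\kappa,m,S$ as follows.

**(a)** Under the diffuse prior,
$$N=n,\qquad \kappa=n,\qquad m=\bar x,\qquad S=D.$$

**(b)** Under the conjugate prior,
$$N=n+d_0-k,\quad \kappa=n+r_0,\quad m=\frac{n\bar x+r_0m_0}{\kappa},\quad S=D+S_0+\frac{nr_0}{\kappa}(\bar x-m_0)(\bar x-m_0)^\top .$$

In both cases $N\ge k+1$. We write

$$
d=N-k,\qquad \delta=m-a,\qquad S^*(\mu)=S+\kappa(\mu-m)(\mu-m)^\top .
$$

BBPS denote $(m,S)$ by $(\bar x_{t,d},S_{t,d})$ in case (a) and by $(\bar x_{t,c},S_{t,c})$ in case (b). Their printed definition of $S_{t,c}$ has $\bar x_{t,c}$ where the sample mean belongs, and we have corrected this misprint.

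**Proposition 1.** *Under either prior, the posterior density of $\mu$ and $\Omega=\Sigma^{-1}$ is proportional to*

$$
|\Omega|^{(N-k-1)/2}\exp\{-\tfrac12\operatorname{tr}(\Omega S^*(\mu))\}. \tag{4}
$$

This is the familiar conjugate update, and we derive it in the appendix for completeness. From now on all distributions are conditional on the data.

### 2.2 Posterior distribution of the weights

Let $t_k(d,m,V)$ be the law with density proportional to $(1+(x-m)^\top V^{-1}(x-m)/d)^{-(d+k)/2}$, and let $t_d$ be its standard univariate version. Matrix square roots are symmetric and positive semidefinite. The main theorem is the following.

**Theorem 1** (BBPS, Theorem 1). *Let $L$ be any constant $p\times k$ matrix, and put*

$$
\Upsilon=S^*(\mu)^{-1},\qquad \zeta=\Upsilon(\mu-a),\qquad \epsilon=(\mu-a)^\top\Upsilon(\mu-a). \tag{5}
$$

*Then*

$$
Lw_t\overset d=C_t\,\eta\,L\zeta+C_t\sqrt\eta\,\big(\epsilon L\Upsilon L^\top-L\zeta\zeta^\top L^\top\big)^{1/2}z_0, \tag{6}
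$$

*where $\eta\sim\chi^2_N$, $z_0\sim\mathcal N_p(0,I_p)$ and $\mu\sim t_k(d,m,S/(\kappa d))$ are independent. The degrees of freedom are*

*(a) $N=n$ and $d=n-k$ under the diffuse prior;*

*(b) $N=n+d_0-k$ and $d=n+d_0-2k$ under the conjugate prior.*

Writing $\mu$ in polar coordinates gives the second form of the result, in which no random matrix has to be inverted.

**Theorem 2** (BBPS, Theorem 2). *Let $\eta\sim\chi^2_N$, $z_0\sim\mathcal N_p(0,I_p)$, $Q\sim\mathcal F(k,d)$ and $u$ be independent, with $u$ uniform on the unit sphere of $\mathbb R^k$. Put $q=kQ/d$ and $y=S^{-1/2}u$. Under either prior, (6) holds with*

$$
\begin{aligned}
\Upsilon&=S^{-1}-\frac q{1+q}\,yy^\top,\\
\zeta&=S^{-1}\delta+\frac1{\sqrt\kappa}\frac{\sqrt q}{1+q}\,y-\frac q{1+q}\,yy^\top\delta,\\
\epsilon&=\delta^\top S^{-1}\delta+\frac2{\sqrt\kappa}\frac{\sqrt q}{1+q}\,\delta^\top y+\frac1\kappa\frac q{1+q}-\frac q{1+q}(\delta^\top y)^2 .
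\end{aligned}
$$

In case (b), BBPS print $S_{t,d}$ in the formula for $\epsilon$. It should be $S_{t,c}$, as their own proof shows.

The method also allows $\mu$ to be integrated out, after which the moments of the weights are immediate.

**Theorem 3.** *Put $\theta=S^{-1}\delta$ and $\Gamma=(\kappa^{-1}+\delta^\top\theta)S^{-1}-\theta\theta^\top$. Under either prior,*

$$
Lw_t\overset d=C_t\,\xi\,L\theta+C_t\sqrt\xi\,(L\Gamma L^\top)^{1/2}z_0 \tag{7}
$$

*with independent $\xi\sim\chi^2_{N-1}$ and $z_0\sim\mathcal N_p(0,I_p)$. In particular,*

$$
\mathbb E\,w_t=C_t(N-1)\theta,\qquad \operatorname{Var}w_t=C_t^2(N-1)\big[\theta\theta^\top+(\kappa^{-1}+\delta^\top\theta)S^{-1}\big]. \tag{8}
$$

*Let $n\to\infty$ with $k$, $C_t$ and the prior fixed. Suppose that $\delta\to\breve\delta$ and that $S/n$ tends to a positive definite $\breve S$. Then, with $\breve\theta=\breve S^{-1}\breve\delta$,*

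$$
\sqrt n\,(w_t-\mathbb E\,w_t)\overset d\longrightarrow\mathcal N_k\Big(0,\;C_t^2\big[\breve\theta\breve\theta^\top+(1+\breve\delta^\top\breve\theta)\breve S^{-1}\big]\Big).
$$

The mean agrees with Theorem 3 of BBPS. The two covariance matrices correct their Theorems 4 and 5, as explained in Section 3. We claim no priority for (7) and (8). To our knowledge, Yonenaga (2022) also gives a representation and moments for the product of a Wishart matrix and a conditionally normal vector, although we have not compared the formulas.

### 2.3 Predictive distribution of the wealth

A fixed portfolio $v$ leads to the wealth $W_{t+1}=W_t(1+r_{f,t+1}+v^\top(X_{t+1}-a))$.

**Theorem 4** (BBPS, Theorem 6). *Under either prior, the posterior predictive distribution of $W_{t+1}$ is that of*

$$
W_t\Bigg(1+r_{f,t+1}+v^\top\delta+\sqrt{v^\top Sv}\,\Bigg(\frac{\tau_1}{\sqrt{\kappa d}}+\sqrt{1+\frac{\tau_1^2}{d}}\;\frac{\tau_2}{\sqrt{d+1}}\Bigg)\Bigg),
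$$

*where $\tau_1\sim t_d$ and $\tau_2\sim t_{d+1}$ are independent.*

## 3 Comparison with earlier work

### 3.1 The proofs

BBPS take the marginal posterior of $\mu$ from the literature and then invoke four results on Wishart matrices. These are the link with the inverse Wishart law, the law of $M\Omega M^\top$, the conditional law of an off-diagonal block, and the law of a ratio of quadratic forms. The third result carries the difficulty, and its proof factorizes the density after a change of variables to a Schur complement. The second requires the matrix with rows $L$ and $(\mu-a)^\top$ to have rank $p+1$. The full weight vector, $L=I_k$, thus needs a supplementary argument.

A proof through the Bartlett decomposition must first establish the joint law of the entries of a Cholesky factor, and then adapt the basis to $\mu-a$. A proof through Gaussian matrices does not by itself reach non-integer $d_0$.

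The proof in Section 5.1 uses none of these results. It does not decompose the random matrix, and it has no independence of blocks to establish and no cases to distinguish. Apart from calculus and the moment generating functions of the normal and $\chi^2$ laws, it needs two general facts:

- *Sylvester's identity:* $|I_k-UV^\top|=|I_r-V^\top U|$ for $k\times r$ matrices $U$ and $V$.
- *Uniqueness:* random vectors whose moment generating functions are finite and equal near the origin have the same law (Billingsley, 1995, Sections 29 and 30).

### 3.2 The covariance matrix

Under the diffuse prior, the coefficient of $C_t^2S^{-1}$ in (8) is $(n-1)(n^{-1}+\delta^\top\theta)$. Theorem 4 of BBPS has instead

$$
\frac{n^2+k-2}{n(n+2)}+\frac{k-1}{k}\,n\,\delta^\top\theta ,
$$

and the factor $(k-1)/k$ passes into their Theorem 5.

A one-dimensional example decides between the two. Take $k=1$, $\delta=0$ and $C_t=1$. By (4), $S\Omega\sim\chi^2_{n-1}$ and $w_t\mid\Omega\sim\mathcal N(0,\Omega/n)$. Hence $\operatorname{Var}w_t=(n-1)/(nS)$, as in (8). The formula of BBPS gives $(n+1)/(n+2)$ times this value.

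The discrepancy arises in the proof of their Lemma 3. In the expansion of $\mathbb E(\epsilon\,b^\top\Upsilon b)$, the fourth and fifth terms each lack a factor $q/(1+q)$ under the expectation. Their stochastic representations are not affected.

## 4 Summary

The representation of BBPS follows from two observations. The integral of the posterior kernel over the precision matrix is a power of a determinant, and tilting by the weights perturbs the matrix in that determinant by rank at most two. The resulting quadratic polynomial is the one in the generating function of a normal mixture with a $\chi^2$ mixing variable. This proves the theorem for both priors and every $L$. The same identities give the moments, the normal limit and the predictive distribution of the wealth.

## 5 Appendix

### 5.1 Proof of the main theorem

For positive definite $G$ with eigenvalues $g_i$, the linear map $H\mapsto GHG$ on symmetric $k\times k$ matrices has eigenvalues $g_ig_j$, $i\le j$. Its Jacobian is therefore $|G|^{k+1}$.

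**Lemma 1.** *For real $\nu\ge k+1$ there is a constant $c_\nu\in(0,\infty)$ such that, for every positive definite $k\times k$ matrix $A$,*

$$
\int_{\Omega>0}|\Omega|^{(\nu-k-1)/2}\exp\{-\tfrac12\operatorname{tr}(\Omega A)\}\,d\Omega=c_\nu\,|A|^{-\nu/2}.
$$

*Proof.* Substituting $\Omega=A^{-1/2}HA^{-1/2}$ gives the formula, with $c_\nu$ equal to the integral for $A=I_k$. That integral is finite because the power of $|H|$ grows at most polynomially, while $\operatorname{tr}H$ is at least the Frobenius norm of $H$. ∎

*Proof of Proposition 1.* We have $\sum_i(x_i-\mu)(x_i-\mu)^\top=D+n(\mu-\bar x)(\mu-\bar x)^\top$. In case (b) we also have

$$
n(\mu-\bar x)(\mu-\bar x)^\top+r_0(\mu-m_0)(\mu-m_0)^\top=\kappa(\mu-m)(\mu-m)^\top+\frac{nr_0}\kappa(\bar x-m_0)(\bar x-m_0)^\top .
$$

In both cases, likelihood times prior is thus proportional to $|\Omega|^{(N+k+1)/2}\exp\{-\frac12\operatorname{tr}(\Omega S^*(\mu))\}$. Since $d\Sigma=-\Omega^{-1}(d\Omega)\Omega^{-1}$, passing from $\Sigma$ to $\Omega$ contributes the factor $|\Omega|^{-(k+1)}$. ∎

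*Proof of Theorem 1.* Integrate (4) over $\Omega$. By Lemma 1 and Sylvester's identity, the density of $\mu$ is proportional to

$$
|S^*(\mu)|^{-N/2}=|S|^{-N/2}\big(1+\kappa(\mu-m)^\top S^{-1}(\mu-m)\big)^{-N/2}. \tag{9}
$$

Thus $\mu\sim t_k(d,m,S/(\kappa d))$. It remains to show that the two sides of (6) have the same law for each fixed $\mu$.

Fix $\mu$, and put $A=S^*(\mu)$ and $b=\mu-a$. Let $h=C_tL^\top s$, where $s\in\mathbb R^p$ is so small that $A-hb^\top-bh^\top$ is positive definite. Since

$$
s^\top Lw_t=h^\top\Omega b=\tfrac12\operatorname{tr}\big(\Omega(hb^\top+bh^\top)\big),
$$

formula (4) and Lemma 1 give

$$
\mathbb E\big(e^{s^\top Lw_t}\mid\mu\big)=\left(\frac{|A-hb^\top-bh^\top|}{|A|}\right)^{-N/2}. \tag{10}
$$

Sylvester's identity, with $U=A^{-1}(h,b)$ and $V=(b,h)$, yields

$$
\frac{|A-hb^\top-bh^\top|}{|A|}=\begin{vmatrix}1-b^\top A^{-1}h&-\,b^\top A^{-1}b\\-\,h^\top A^{-1}h&1-h^\top A^{-1}b\end{vmatrix}. \tag{11}
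$$

By (5), this determinant equals $1-2h^\top\zeta-h^\top Kh$, where $K=\epsilon\Upsilon-\zeta\zeta^\top$. The matrix $K$ is positive semidefinite by the Cauchy–Schwarz inequality.

The right side of (6) is $R=C_t\eta L\zeta+C_t\sqrt\eta\,(LKL^\top)^{1/2}z_0$. Averaging first over $z_0$ and then over $\eta$ gives

$$
\mathbb E\big(e^{s^\top R}\mid\mu\big)=\mathbb E\Big(e^{\eta\,(h^\top\zeta+h^\top Kh/2)}\,\Big|\,\mu\Big)=\big(1-2h^\top\zeta-h^\top Kh\big)^{-N/2}. \tag{12}
$$

So (10) and (12) agree for all $s$ near the origin, and the two conditional laws coincide. ∎

*Proof of Theorem 2.* By (9), the vector $g=\sqrt\kappa\,S^{-1/2}(\mu-m)$ has density proportional to $(1+g^\top g)^{-(k+d)/2}$. Write $g=\sqrt q\,u$ with $u^\top u=1$. In polar coordinates, $u$ is uniform and independent of $q$, and $q$ has density proportional to $q^{k/2-1}(1+q)^{-(k+d)/2}$. This says that $Q=(d/k)\,q\sim\mathcal F(k,d)$.

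Now $S^*(\mu)=S^{1/2}(I_k+q\,uu^\top)S^{1/2}$. The middle factor multiplies $u$ by $1+q$ and fixes the vectors orthogonal to $u$. Hence

$$
\Upsilon=S^{-1}-\frac q{1+q}\,yy^\top,\qquad \Upsilon(\mu-m)=\frac{\sqrt{q/\kappa}}{1+q}\,y,\qquad(\mu-m)^\top\Upsilon(\mu-m)=\frac{q/\kappa}{1+q}.
$$

Inserting $\mu-a=\delta+(\mu-m)$ into (5) gives the stated $\zeta$ and $\epsilon$. ∎

### 5.2 Proofs of the further results

*Proof of Theorem 3.* By Lemma 1, (9) and the substitution $g=\sqrt\kappa\,S^{-1/2}(\mu-m)$, the integral of (4) over $(\mu,\Omega)$ is $c\,|S|^{-(N-1)/2}$. The constant $c$ is finite because $N>k$, and it does not depend on $m$ or $S$.

Let $h=C_tL^\top s$ with $s$ small, and this time put $b=\delta+h/(2\kappa)$. Multiplying (4) by $e^{s^\top Lw_t}$ replaces $S^*(\mu)$ by

$$
S^*(\mu)-h(\mu-a)^\top-(\mu-a)h^\top=(S-hb^\top-bh^\top)+\kappa\Big(\mu-m-\frac h\kappa\Big)\Big(\mu-m-\frac h\kappa\Big)^\top .
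$$

The product is again of the form (4), with new values of $m$ and $S$. Therefore

$$
\mathbb E\,e^{s^\top Lw_t}=\left(\frac{|S-hb^\top-bh^\top|}{|S|}\right)^{-(N-1)/2}.
$$

Put $\alpha=h^\top S^{-1}h$ and $\beta=h^\top\theta$. By (11) with $A=S$, the ratio equals

$$
\Big(1-\beta-\frac\alpha{2\kappa}\Big)^2-\alpha\Big(\delta^\top\theta+\frac\beta\kappa+\frac\alpha{4\kappa^2}\Big)=(1-\beta)^2-\alpha\Big(\frac1\kappa+\delta^\top\theta\Big)=1-2h^\top\theta-h^\top\Gamma h .
$$

The matrix $\Gamma$ is positive definite by the Cauchy–Schwarz inequality. The calculation (12), with $(N-1,\theta,\Gamma)$ in place of $(N,\zeta,K)$, now proves (7).

Take $L=I_k$. Since $\xi$ has mean $N-1$ and variance $2(N-1)$, the weights have mean $C_t(N-1)\theta$ and covariance matrix $C_t^2(N-1)(2\theta\theta^\top+\Gamma)$. This is (8). Finally,

$$
\sqrt n\,(w_t-\mathbb E\,w_t)\overset d=C_t\,\frac{\xi-(N-1)}{\sqrt n}\;n\theta+C_t\sqrt{\xi/n}\;(n^2\Gamma)^{1/2}z_0 .
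$$

Here $(\xi-(N-1))/\sqrt n$ is independent of $z_0$ and tends in law to $\mathcal N(0,2)$, and $\xi/n\to1$ in probability. Also $n\theta\to\breve\theta$ and $n^2\Gamma\to(1+\breve\delta^\top\breve\theta)\breve S^{-1}-\breve\theta\breve\theta^\top$. Slutsky's theorem gives the stated limit. ∎

*Proof of Theorem 4.* The case $v=0$ is trivial, so let $v\ne0$. Multiply (4) by the $\mathcal N_k(\mu,\Omega^{-1})$ density at $x$ and apply Lemma 1 with $\nu=N+1$. Given $\mu$, the density of $X_{t+1}$ is then proportional to $|S^*(\mu)+(x-\mu)(x-\mu)^\top|^{-(N+1)/2}$. As in (9), this means that

$$
X_{t+1}\mid\mu\sim t_k\big(d+1,\ \mu,\ S^*(\mu)/(d+1)\big).
$$

If $Y\sim t_k(d,m,V)$, then $v^\top(Y-m)/\sqrt{v^\top Vv}\sim t_d$ (Kotz and Nadarajah, 2004, Chapter 1). Define

$$
\tau_1=\frac{\sqrt{\kappa d}\;v^\top(\mu-m)}{\sqrt{v^\top Sv}},\qquad \tau_2=\frac{\sqrt{d+1}\;v^\top(X_{t+1}-\mu)}{\sqrt{v^\top S^*(\mu)v}} .
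$$

Then $\tau_1\sim t_d$, and $\tau_2\sim t_{d+1}$ given any value of $\mu$. In particular, $\tau_2$ is independent of $\tau_1$. The theorem follows from

$$
v^\top S^*(\mu)v=v^\top Sv\,(1+\tau_1^2/d),\qquad X_{t+1}-a=\delta+(\mu-m)+(X_{t+1}-\mu).\qquad∎
$$

## References

Bauder, D., T. Bodnar, S. Mazur and Y. Okhrin (2018): "Bayesian inference for the tangent portfolio," Working Paper 2/2018, Örebro University School of Business.

Bauder, D., T. Bodnar, N. Parolya and W. Schmid (2017): "Bayesian inference of the multi-period optimal portfolio for an exponential utility," arXiv:1705.06533.

Billingsley, P. (1995): *Probability and Measure*, 3rd ed., Wiley.

Bodnar, T., R. Kan and S. Mazur (2026): "Computation of the exact density function of the product of a Wishart matrix and a normal vector," Working Paper 4/2026, Örebro University School of Business.

Bodnar, T., S. Mazur, S. Muhinyuza and N. Parolya (2019): "On the product of a singular Wishart matrix and a singular Gaussian vector in high dimension," *Theory of Probability and Mathematical Statistics*, 99, 39–52.

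Bodnar, T., S. Mazur and Y. Okhrin (2013): "On the exact and approximate distributions of the product of a Wishart matrix with a normal vector," *Journal of Multivariate Analysis*, 122, 70–81.

Bodnar, T., N. Parolya and W. Schmid (2015): "On the exact solution of the multi-period portfolio choice problem for an exponential utility under return predictability," *European Journal of Operational Research*, 246, 528–542.

Fischer, A., R. E. Gaunt and A. Sarantsev (2023): "The variance-gamma distribution: a review," arXiv:2303.05615.

Kotz, S., T. J. Kozubowski and K. Podgórski (2001): *The Laplace Distribution and Generalizations*, Birkhäuser.

Kotz, S. and S. Nadarajah (2004): *Multivariate t Distributions and Their Applications*, Cambridge University Press.

Markowitz, H. (1952): "Portfolio selection," *Journal of Finance*, 7, 77–91.

Mattei, P.-A. (2017): "Multiplying a Gaussian matrix by a Gaussian vector," arXiv:1702.02815.

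Muirhead, R. J. (1982): *Aspects of Multivariate Statistical Theory*, Wiley.

Wishart, J. and M. S. Bartlett (1932): "The distribution of second order moment statistics in a normal system," *Proceedings of the Cambridge Philosophical Society*, 28, 455–459.

Yonenaga, K. (2022): *Functionals of a Wishart Matrix and a Normal Vector and Its Application to Linear Discriminant Analysis*, doctoral thesis, Hokkaido University.
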